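# The Duality Gap of Multicarrier Sum Rate Maximization with Many Users in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the typical duality gap of sum rate maximization with $K$ individual power budgets and $N$ subcarriers is determined when both numbers grow. The model has Shannon rates, i.i.d. Rayleigh fading and equal budgets, scaled so that the operating signal-to-noise ratio tends to a constant $\gamma$. It is assumed that $K\to\infty$, that $N/(K\ln K)\to\infty$, and that $N$ is polynomially bounded in $K$. With $\beta=\gamma/(1+\gamma)$, the gap is shown to be $\frac{\beta^2K^2}{2N}(\Psi+o(1))$ nats in probability, for an explicit coefficient $\Psi\le1/4$. This coefficient undergoes a transition when $N$ is of order $K\ln^2K$. Below the transition, it approaches $a(1-a)$, where $a$ is the fractional part of $N/K$. Above the transition, it approaches $1/12$. A rounding method based on one flow and one matching attains the optimal sum rate up to $o(K^2/N)$ with high probability.**

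***Index Terms*—Resource allocation, orthogonal frequency division multiple access (OFDMA), duality gap, multiuser diversity, probabilistic analysis, rounding.**

## I. Introduction

In the uplink of a multicarrier system, each of $N$ subcarriers is given to one of $K$ users, and each user distributes its own power budget over the subcarriers it receives. Dual methods replace the budgets by prices, after which the subcarriers can be treated separately. The accuracy of this approach is limited by the duality gap.

Yu and Lui [2] explain the success of dual methods by a time-sharing property that emerges as $N\to\infty$. Görtzen and Schmeink [1] treat finite systems. They identify the dual value with the optimum of a convex problem in which subcarriers may be shared, and they show that at most $K$ subcarriers need to be shared. Rounding these costs at most $K/2$ times the largest rate on a shared subcarrier, which for balanced rates is a relative loss of order $K/N$. This estimate is notable for being explicit in $K$, and it raises the question studied here: *how does the gap of a typical system depend on $K/N$ when there are many users?*

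To the best of our knowledge, the existing results do not answer this question. Bounds of Shapley–Folkman type [3], [4] concern the worst case. For spectrum management, normalized gaps of order $1/\sqrt N$ and $1/N$ are obtained in [5] and [6], respectively. Dey and Xu [7] show that smoothness can make even the absolute gap vanish as the number of blocks grows. Li and Liu [8] study when exclusive subcarrier use is optimal in the uplink. For random linear integer programs with $n$ variables, gaps of order at most $\log^2n/n$ are known for a fixed number of constraints [9], and for Gaussian data with a polynomial dependence on that number [10]. For systems with many users, random matchings are known to give asymptotically optimal allocations [11]. That first-order statement does not resolve the much smaller duality gap.

The main contribution of this work is an asymptotic formula for the gap of a symmetric system in Rayleigh fading, in the range (1) below. It is stated in Prop. 9 and summarized in Table I. The relative gap is at most of order $(K/N)^2$, and its coefficient is determined. For $K\ln K\ll N\ll K\ln^2K$, the coefficient depends on how close $N$ is to a multiple of $K$. For $N\gg K\ln^2K$, this arithmetic effect disappears.

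The threshold has a simple origin. The number of subcarriers on which a user is strongest fluctuates by about $\sqrt{N/K}$. Competing gains differ by a relative amount of order $1/\ln K$, so small price changes absorb all but a fraction of order $1/\ln K$ of this fluctuation. The gap turns out to be the cost of rounding the users' fractional subcarrier counts to integers. It therefore matters whether $\sqrt{N/K}/\ln K$ is small or large compared to one subcarrier.

Two techniques are borrowed. Conditioning on an optimal solution, so that the unused data remain independent, comes from the analysis of random linear programs [12], [9], [10]. The first step of our rounding is that of Shmoys and Tardos [13].

Section II introduces the model and the optimality conditions. Section III describes the solution with subcarrier sharing. Section IV derives matching performance bounds and the formula for the gap. Section V contains concluding remarks.

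## II. Preliminaries

The gains $g_{k,n}$ are independent and exponentially distributed with mean one, and power $p$ yields the rate $\ln(1+g_{k,n}p)$. Let
$$m=N/K,\qquad L=\ln K.$$
We fix $\gamma>0$ and $c_0>1$ and consider any sequence of systems with
$$K\to\infty,\qquad m/L\to\infty,\qquad N\le K^{c_0}.\tag{1}$$
Every user has the budget $\gamma m/L$. Since the largest of $K$ gains is close to $L$, this keeps the signal-to-noise ratio on a typical subcarrier close to $\gamma$. We measure power in units of $1/L$, so that the gains become $h_{k,n}=g_{k,n}/L$. In the terminology of [1], the sum rate maximization problem with individual budgets is
$$\text{(SRMPI)}\quad\underset{p_{k,n}\ge0,\ x_{k,n}\in\{0,1\}}{\text{maximize}}\quad\sum_{k,n}x_{k,n}\ln(1+h_{k,n}p_{k,n})$$
$$\text{subject to}\quad\sum_nx_{k,n}p_{k,n}\le\gamma m\ \text{ for all }k,\qquad\sum_kx_{k,n}=1\ \text{ for all }n.$$
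Allowing all $x_{k,n}\ge0$ gives the problem with subcarrier sharing, (SRMPI-S). Its optimal value equals the dual value [1, Prop. 5]. The duality gap $\Gamma$ is thus the difference between the two optimal values.

Let $\|u\|$ be the distance from $u$ to the nearest integer, and let $Z$ be standard normal. The gap will be expressed through
$$\beta=\frac{\gamma}{1+\gamma},\qquad\sigma^2=\Big(1+\frac{\pi^2}{6\gamma^2}\Big)\frac m{L^2},\qquad\Psi(m,\sigma)=\max_{|t|\le1/2}\big\{\mathbb E\|m+\sigma Z+t\|^2-t^2\big\}.\tag{2}$$

**TABLE I.** The duality gap under (1), up to $o(K^2/N)$ in probability. Here, $a$ is the fractional part of $N/K$.

| Regime | Duality gap |
|---|---|
| $N\ll K\ln^2K$ | $a(1-a)\,\beta^2K^2/(2N)$ |
| $N$ of order $K\ln^2K$ | $\Psi(m,\sigma)\,\beta^2K^2/(2N)$ |
| $N\gg K\ln^2K$ | $\beta^2K^2/(24N)$ |

We write the multiplier of user $k$ as $1/w_k$ and call $w_k$ its water level. The dual problem is to minimize
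$$\sum_k\frac{\gamma m}{w_k}+\sum_n\chi(z_n),\qquad z_n=\max_kw_kh_{k,n},$$
where $\chi(z)=\ln z-1+1/z$ for $z\ge1$ and $\chi(z)=0$ otherwise. This objective is coercive and strictly convex in $(\ln w_k)_k$, so its minimizer is unique.

A subcarrier is *active* if $z_n>1$. Inactive subcarriers receive no power, and by convention we set $x_{k,n}=0$ on them. Let $\beta_n=(1-1/z_n)^+$. A pair $(w,x)$ is optimal if and only if each active subcarrier is divided among users with $w_kh_{k,n}=z_n$ and
$$\sum_nx_{k,n}\beta_n=\gamma m/w_k\quad\text{for all }k.\tag{3}$$
The corresponding powers are $p_{k,n}=w_k-1/h_{k,n}=w_k\beta_n$.

Almost surely, the pairs with $w_kh_{k,n}=z_n$ form a forest on the users and subcarriers, since a cycle would force an alternating product of gains to equal one. The numbers $x_{k,n}\beta_n$ have prescribed sums at all vertices of this forest, so $x$ is unique. Counting edges recovers the bounds of [1, Prop. 7]: at most $K$ subcarriers are shared, and at most $2K$ of the $x_{k,n}$ are fractional.

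From now on, $(w,x)$ denotes the optimum. The *load* of user $k$ is $X_k=\sum_nx_{k,n}$. A pair $(k,n)$ is *used* if $x_{k,n}>0$. Let $\mathcal F$ be the $\sigma$-field generated by the set of used pairs and their gains, and define
$$\tau_{k,n}=L\max\{1,z_n\}/w_k.$$
Then $g_{k,n}\le\tau_{k,n}$, with equality on used pairs.

**Proposition 1.** *The variables $w$, $x$ and $\tau$ are $\mathcal F$-measurable. Given $\mathcal F$, the gains of the unused pairs are independent, and each is exponential conditioned on $g_{k,n}\le\tau_{k,n}$.*

*Proof:* Fix a possible set $\mathcal S$ of used pairs, and solve the instance in which all gains outside $\mathcal S$ are set to zero. Its solution and thresholds depend only on the gains in $\mathcal S$. By the optimality conditions and uniqueness, the original instance has used set $\mathcal S$ if and only if the restricted solution uses all of $\mathcal S$ and every other gain is at most its threshold. Given the gains in $\mathcal S$, this is a separate condition on each remaining gain. ■

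*Notation*

Averages over users are written $\langle a_k\rangle=\frac1K\sum_ka_k$. We set $\varepsilon=\sqrt{L/m}$, which tends to zero. The positive constants $c$ and $C$ depend only on $\gamma$ and $c_0$ and may change between occurrences. Terms $o(\cdot)$ and $O(\cdot)$ have deterministic bounds that are uniform in all indices, while $o_P$ and $O_P$ are their counterparts in probability. An event holds with high probability (w.h.p.) if its probability tends to one. Condition (1) is assumed throughout.

## III. The Solution with Subcarrier Sharing

### A. Water Levels

We compare the optimum with the allocation that gives each subcarrier to its strongest user. Let $B_k$ be the set of subcarriers on which user $k$ is strongest, and define
$$M_k=|B_k|,\qquad G_n=\max_kg_{k,n},\qquad\xi_n=G_n-L,\qquad\omega_n=e^{-\xi_n}.$$
The identity of the strongest user is independent of $G_n$. The variable $\omega_n$ has density $(1-u/K)^{K-1}$ on $[0,K]$. Hence, it converges in law to an exponential variable $\omega$ of mean one, each of its moments is bounded, and so is $\mathbb Ee^{|\xi_n|/2}$.

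The function $f(g)=L\,(L/\max\{g,L/2\}-1)$ is 4-Lipschitz, vanishes at $L$, and satisfies $f(L+\xi)\to-\xi$. Put
$$f_0=1,\qquad f_1=f-\mathbb Ef(G_n),\qquad\mu=1+\mathbb Ef(G_n)/L,\qquad U_k=\sum_{n\in B_k}f_1(G_n).$$
Then $\mu=1+O(1/L)$, and
$$1/h_{k,n}=\mu+f_1(g_{k,n})/L\quad\text{whenever }g_{k,n}\ge L/2.\tag{4}$$
Let $\kappa(g)=Ke^{-g}g/L$. Since $\operatorname{Var}(\ln\omega)=\pi^2/6$ and $\mathbb E[\omega\ln\omega]-\mathbb E\ln\omega=1$, we have
$$\mathbb Ef_1(G_n)^2\to\pi^2/6,\qquad\mathbb E[\kappa(G_n)f_j(G_n)]\to1\quad(j=0,1).\tag{5}$$

Call subcarrier $n$ *safe* for user $k$ if $g_{k,n}\in[L+1,L+2]$ and all other gains on it are at most $L$. This has probability at least $c/K$. Let $\mathcal A$ be the event that, for all $n$ and $k$,

- $L-2\ln L\le G_n\le CL$,
- $|M_k-m|\le Cm\varepsilon$ and $|U_k|\le Cm\varepsilon$,
- at least $cm$ subcarriers are safe for $k$.

The event $\mathcal A$ holds w.h.p. The first property follows from $\mathbb P(\omega_n>L^2)\le e^{-L^2}$ and $N\le K^{c_0}$ by a union bound. The other two follow from Bernstein's inequality, a union bound over users, and $m/L\to\infty$.

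Let $O_k=\{n:x_{k,n}=1\}$ and $I_k=\{n\in O_k:g_{k,n}\in[L+1,L+2]\}$. Write $w_k=\bar we^{\eta_k/L}$ with $\langle\eta_k\rangle=0$.

**Proposition 2.** *The following $\mathcal F$-measurable event $\mathcal B$ holds w.h.p. For all $k$ and $n$:*

1) *$w_k=\gamma+\mu+O(\varepsilon)$, $\beta_n\ge\beta-o(1)$, and $cm\le X_k\le(1+o(1))m$;*
2) *$|\eta_k|\le C\varepsilon$;*
3) *$|I_k|\ge cm$, and all used gains lie in $[L-3\ln L,CL]$.*

*Proof:* Define $w_k^0$ by $\sum_{n\in B_k}(w_k^0-1/h_{k,n})=\gamma m$. On $\mathcal A$, (4) gives
$$w_k^0=\mu+\frac{\gamma m}{M_k}+\frac{U_k}{LM_k}=\gamma+\mu+O(\varepsilon),\tag{6}$$
and all terms of the defining sum are positive. Let $k^+$ and $k^-$ be users with the highest and the lowest water level. User $k^+$ receives every active subcarrier of $B_{k^+}$, so $w_{k^+}\le w^0_{k^+}$. User $k^-$ uses no subcarrier outside $B_{k^-}$, so $w_{k^-}\ge w^0_{k^-}$. This proves the estimate for $w_k$. It follows that $z_n\ge1+\gamma-o(1)$, and (3) yields the bounds on $X_k$.

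The power that $k^+$ spends outside $B_{k^+}$ is $M_{k^+}(w^0_{k^+}-w_{k^+})=O(m\varepsilon)$. Likewise,
$$\sum_{n\in B_{k^-}}(1-x_{k^-,n})(w_{k^-}-1/h_{k^-,n})=M_{k^-}(w_{k^-}-w^0_{k^-})=O(m\varepsilon).$$
All powers involved are at least $\gamma-o(1)$. Thus, on $\mathcal A$,
$$|O_{k^+}\setminus B_{k^+}|\le Cm\varepsilon,\qquad|\{n\in B_{k^-}:x_{k^-,n}=0\}|\le Cm\varepsilon.\tag{7}$$
Given $\mathcal F$, both counts are sums of independent indicators. By Chebyshev's inequality, w.h.p. the conditional mean of each is at most $L$ plus twice its value, and hence at most $Cm\varepsilon$.

We now bound these means from below. For $n\in I_k$ and $l\ne k$, Prop. 1 and $\tau_{l,n}=g_{k,n}e^{(\eta_k-\eta_l)/L}$ give
$$\frac cK\min\{1,(\eta_k-\eta_l)^+\}\le\mathbb P(g_{l,n}>g_{k,n}\mid\mathcal F)\le\frac1K.\tag{8}$$
Let $\delta=\frac12\min\{1,\eta_{k^+}-\eta_{k^-}\}$, and call user $k$ *high* if $\eta_k\ge\eta_{k^+}-\delta$. A high user receives all its safe subcarriers, because $(L+1)e^{-1/(2L)}>L$. On $\mathcal A$, it therefore has $|I_k|\ge cm$.

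If at least half of the users are not high, (8) shows that each $n\in I_{k^+}$ lies outside $B_{k^+}$ with conditional probability at least $c\delta$. Otherwise, the sets $I_k$ of the high users contain at least $cN$ subcarriers. High users satisfy $\eta_k-\eta_{k^-}\ge\delta$, so each of these subcarriers contributes to the second count in (7) with conditional probability at least $c\delta/K$. In either case, one of the two means is at least $c\delta m$. Thus $\delta\le C\varepsilon$, which proves 2).

By 2), every user receives its safe subcarriers, and each used gain on $n$ is within $C\varepsilon$ of $G_n$. This proves 3). ■

On $\mathcal B$, all subcarriers are active, $\langle X_k\rangle=m$, and
$$|\tau_{k,n}-G_n|\le C\varepsilon\quad\text{for all }k,n.\tag{9}$$
Indeed, $G_n$ lies between a used gain and the largest threshold on $n$. We work on $\mathcal B$ unless stated otherwise.

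### B. Loads

The next result expresses the optimal loads through sums of independent variables.

**Proposition 3.** *Let $w_k^*=(\gamma+\mu)\big(1-\frac{M_k-m}{mL}\big)$. Then*
$$\big\langle|L(X_k-m)-(M_k-m)-U_k/\gamma|\big\rangle=o_P(\sqrt m),\tag{10}$$
$$|\bar w-\gamma-\mu|+\langle|w_k-w_k^*|\rangle=o_P\big(1/(L\sqrt m)\big).\tag{11}$$

*Proof:* In this proof, $a_k\approx b_k$ means $\langle|a_k-b_k|\rangle=o_P(\sqrt m+m\langle|\eta_k|\rangle)$. We first show that
$$R_k^j:=\sum_nx_{k,n}f_j(g_{k,n})-\sum_{n\in B_k}f_j(G_n)\approx m\eta_k\qquad(j=0,1).\tag{12}$$

By (9), a shared subcarrier contributes at most $C(1+|\xi_n|)$ to $\sum_k|R_k^j|$. There are at most $K$ of them. By Hölder's inequality, their total contribution is $O_P(K^{3/4}N^{1/4})=o_P(K\sqrt m)$, which is negligible. The other subcarriers contribute
$$\tilde R_k^j=\sum_{l\ne k}\Big(\sum_{n\in O_k\cap B_l}f_j(g_{k,n})-\sum_{n\in O_l\cap B_k}f_j(G_n)\Big).$$

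Let $n\in O_k$ and $g=g_{k,n}$. By Props. 1 and 2, the gain of user $l\ne k$ exceeds $g$ with conditional probability
$$\frac{(e^{-g}-e^{-\tau_{l,n}})^+}{1-e^{-\tau_{l,n}}}=(1+o(1))\,\kappa(g)\frac{(\eta_k-\eta_l)^+}{K}.$$
Independently of this, some third user exceeds $g$ with probability at most $C\varepsilon\kappa(g)$. Consequently,
$$\mathbb P(n\in B_l\mid\mathcal F)=\frac{(\eta_k-\eta_l)^+}{K}\Big(\kappa(g)+o(1)\big(\kappa(g)+\kappa(g)^2\big)\Big).\tag{13}$$

Let $J_k$ be the set of subcarriers with $G_n\ge L/2$ on which the gains of user $k$ and of another user are both within $C\varepsilon$ of $G_n$. By (9), the sets $O_k$ and $B_k$ differ only inside $J_k$. Also by (9), $f_j(g)=f_j(G_n)+O(\varepsilon)$ and $\kappa(g)=(1+o(1))\kappa(G_n)$. Put
$$v_n=\big(\kappa(G_n)+\kappa(G_n)^2\big)\big(1+|f_1(G_n)|\big).$$
By (13), the sum of $f_j(g_{k,n})$ over $O_k\cap B_l$, and likewise that of $f_j(G_n)$, has a conditional mean of the form $(\eta_k-\eta_l)^+A_{k,l}/K$ with
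$$|A_{k,l}-m|\le\Big|\sum_{n\in B_k}\kappa(G_n)f_j(G_n)-m\Big|+o(1)\sum_{n\in B_k}v_n+C\sum_{n\in J_k}v_n.$$
The three sums on the right do not involve the optimum. Each is a sum of $N$ i.i.d. terms and has variance $O(m)$. Their means are $m+o(m)$, $O(m)$ and $O(\varepsilon m)$, respectively. Here we use (5) and $\mathbb P(n\in J_k\mid G_n)\le C\varepsilon\omega_n/K$. It follows that $|A_{k,l}-m|\le o(m)+\zeta_k$ for variables $\zeta_k\ge0$ with $\mathbb E\zeta_k=O(\sqrt m)$.

Since $\frac1K\sum_l\big((\eta_k-\eta_l)^+-(\eta_l-\eta_k)^+\big)=\eta_k$, we obtain
$$\big\langle|\mathbb E[\tilde R_k^j\mid\mathcal F]-m\eta_k|\big\rangle\le o(m)\langle|\eta_k|\rangle+C\varepsilon\langle\zeta_k\rangle.$$
The subcarriers are conditionally independent, so (13) also gives
$$\big\langle\operatorname{Var}(\tilde R_k^j\mid\mathcal F)\big\rangle\le\frac{C\varepsilon}K\sum_n\big(\kappa(G_n)+\kappa(G_n)^2\big)\big(1+f_1(G_n)^2\big)=o_P(m).$$
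The last two estimates prove (12).

By (4), the budget equation of user $k$ can be written as
$$X_k=\frac{\gamma m+(U_k+R_k^1)/L}{w_k-\mu}.$$
Prop. 2 gives $w_k-\mu=\gamma+o(1)$ and
$$\frac1{w_k-\mu}=\frac1{\bar w-\mu}-\frac{1+\gamma+o(1)}{\gamma^2}\cdot\frac{\eta_k}L.$$
Let $m'=\gamma m/(\bar w-\mu)$. Using (12) with $j=1$ and $\langle|U_k|\rangle=O_P(\sqrt m)$, we find
$$L(X_k-m')\approx\frac{U_k+m\eta_k}\gamma-\frac{1+\gamma}\gamma m\eta_k=\frac{U_k}\gamma-m\eta_k.\tag{14}$$
We have $\langle X_k\rangle=m$, $\langle\eta_k\rangle=0$ and $\langle U_k\rangle=O_P(\sqrt{m/K})$. Averaging (14) therefore shows $L(m-m')\approx0$, so $m'$ may be replaced by $m$. Dividing by $L$ then gives $X_k\approx m$.

For $j=0$, (12) reads $X_k-M_k\approx m\eta_k$. Hence $m\eta_k\approx m-M_k$. This implies $m\langle|\eta_k|\rangle=O_P(\sqrt m)$, so every error denoted by $\approx$ is $o_P(\sqrt m)$. Substitution into (14) proves (10). The relations $L(m-m')=o_P(\sqrt m)$ and $w_k=\bar we^{\eta_k/L}$ then prove (11). ■

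### C. Shared Subcarriers

The shared subcarriers are selected by the optimization, so they might have unusual gains. We show that few of them do. Define
$$d_k=\sum_{n:\,0<x_{k,n}<1}|\beta_n-\beta|,$$
and note that $\langle d_k\rangle\le2$.

**Proposition 4.** *W.h.p., $|\beta_n-\beta|\le C(1+|\xi_n|)/L$ for all $n$. Furthermore, $\langle d_k\rangle=o_P(1)$.*

*Proof:* By (11) and Prop. 2, w.h.p. all water levels equal $1+\gamma+O(1/L)$. The first claim follows from $z_n=w_k\tau_{k,n}/L$ and (9). For the second, it now suffices to show that only $o_P(K)$ fractional pairs have $\xi_n>2\ln L$.

Let $\hat w$ be the optimal water levels after subcarrier $n$ is deleted. We claim that
$$w_k\le\hat w_k\le(1+C/m)w_k\quad\text{for all }k.\tag{15}$$
Suppose that $\rho=\max_k\hat w_k/w_k>1$, and let $A$ be the set of maximizers. Consider a subcarrier other than $n$ that is used by a member of $A$ under $w$. Under $\hat w$, it is used only by members of $A$, and its value of $z$ is larger by the factor $\rho$. Summing (3) over $A$ gives
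$$\sum_{k\in A}\frac{\gamma m}{\rho w_k}\ge\sum_{k\in A}\frac{\gamma m}{w_k}-1,$$
so $\rho\le1+C/m$. With the two instances exchanged, the same argument has no term $-1$ and rules out $\max_kw_k/\hat w_k>1$. This proves (15).

If $(k,n)$ is fractional and $\xi_n>2\ln L$, then $w_kg_{k,n}=w_lg_{l,n}$ for some $l\ne k$. By (9) and (15),
$$g_{k,n},\,g_{l,n}\ge L+\ln L,\qquad|g_{l,n}-g_{k,n}\hat w_k/\hat w_l|\le CL/m.$$
As $\hat w$ is independent of the gains on $n$, these inequalities have unconditional probability at most $(KL)^{-2}\,CL/m$. Summing over the at most $K^2N$ triples $(k,l,n)$ gives an expected count of $O(K/L)$. ■

### D. Loads Modulo One

For bounded $\sigma$, the error in (10) is a small fraction of a subcarrier. For large $\sigma$, it may be many subcarriers, and the fractional parts of the loads require a separate argument.

**Proposition 5.** *It holds that*
$$\sup_{|t|\le1/2}\Big|\langle\|X_k+t\|^2\rangle-\mathbb E\|m+\sigma Z+t\|^2\Big|=o_P(1).$$

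*Proof:* Passing to subsequences, we may assume that either $\sigma$ and the fractional part of $m$ converge, or $\sigma\to\infty$.

*Case 1: $\sigma$ converges.* The variable $M_k-m+U_k/\gamma$ is the centered sum of the i.i.d. terms $\mathbf 1\{n\in B_k\}(1+f_1(G_n)/\gamma)$. By (5), its variance is $(1+o(1))\sigma^2L^2$. The covariance for two different users is $-m/K$, and the third absolute moments of the terms sum to $O(m)$.

By Lyapunov's theorem, any two of the exchangeable variables $Z_k=(M_k-m+U_k/\gamma)/(\sigma L)$ converge jointly to independent standard normals. Their empirical distribution therefore converges in probability to the standard normal law. By (10), $\langle|X_k-m-\sigma Z_k|\rangle=o_P(1)$. The claim follows because $\|\cdot\|^2$ is bounded, periodic and Lipschitz.

*Case 2: $\sigma\to\infty$.* We have the absolutely convergent series
$$\|u\|^2=\frac1{12}+\sum_{j\ge1}\frac{(-1)^j\cos(2\pi ju)}{\pi^2j^2}.\tag{16}$$
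It therefore suffices to prove $\Phi:=\langle e^{2\pi ijX_k}\rangle=o_P(1)$ for each fixed integer $j\ge1$. Constants may now depend on $j$.

*Step 1: A smooth source of randomness.* Let $\mathcal G$ record which subcarriers are safe for which user, together with all gains except the largest gain on each safe subcarrier. We call the excepted gains *free*. Given $\mathcal G$, they are independent exponentials restricted to $[L+1,L+2]$. Put
$$T_k=\sum_{n\text{ safe for }k}1/h_{k,n}.$$
Each summand has variance at least $c/L^2$. Its density is proportional to $u^{-2}e^{-L/u}$ on an interval below one, and is thus log-concave. Convolution preserves log-concavity, and a log-concave density is bounded by the reciprocal of its standard deviation [14, Sec. 5].

All expectations below are restricted to the event $\{\mathbb P(\mathcal A\mid\mathcal G)>0\}$, instead of $\mathcal B$. This event is $\mathcal G$-measurable and holds w.h.p. On it, the $T_k$ are conditionally independent, with unimodal densities bounded by $C/\sigma$. These densities have total variation at most $C/\sigma$.

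*Step 2: Sensitivity of the solution.* On each safe subcarrier, set all gains except the free one to zero. On $\mathcal B$, this does not change the optimum. We may therefore prove the claim for the modified instance, for which (11) and $\langle d_k\rangle=o_P(1)$ remain valid.

Changing the free gains moves $w_k^0$ in (6) by $O(1/L)$. The first paragraph of the proof of Prop. 2 thus shows that, for all values of the free gains,
$$w_k=1+\gamma+o(1),\qquad\beta_n\ge c,\qquad X_k\le Cm.$$
In particular, all safe subcarriers are active, so $(w,x)$ depends on the free gains only through $T$.

Fix $k$, and let a prime denote the derivative with respect to $T_k$. The solution is unique, and hence continuous in $T_k$. For a given forest of used pairs, the ratios of the water levels within each component are fixed, and (3) determines $w$ and $x$ as rational functions of $T_k$. The solution is therefore smooth apart from finitely many points.

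Let $\mathcal C$ be the set of users in the component of $k$. Only this component moves, and its water levels have a common logarithmic derivative $\theta$. Differentiating $\sum_nx_{l,n}(w_l-1/h_{l,n})=\gamma m$ gives
$$\sum_nx'_{l,n}\beta_n=\frac{\mathbf 1\{l=k\}}{w_k}-\theta X_l,\qquad l\in\mathcal C.\tag{17}$$
The left sides sum to zero. Hence
$$w_k'=\theta w_k=\Big(\sum_{l\in\mathcal C}X_l\Big)^{-1},\qquad0<X_kw_k'\le1.$$
Cutting the tree at one edge and summing (17) over one side shows $|x'_{l,n}|\beta_n\le1/w_k$. Since $x'_{l,n}$ vanishes unless the pair is fractional, (17) and $\beta w_k=\gamma+o(1)$ yield
$$X_k'=\frac1\gamma+o(1)+O(X_kw_k'+d_k),\qquad|\Phi'|\le C\Big(\frac1K+\langle d_l\rangle\Big).\tag{18}$$

*Step 3: Water levels barely respond.* Let $u_k=L\sqrt m\,(w_k-w_k^*)$ and fix $\delta>0$. As $w_k^*$ is $\mathcal G$-measurable, $u_k$ increases with $T_k$. The density bound gives
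$$\mathbb E\big[u_k'\mathbf 1\{|u_k|<\delta\}\big]\le C\delta/\sigma.$$
Since $X_kw_k'\le C\sigma u_k'$, we obtain $\mathbb E[X_kw_k'\mathbf 1\{|u_k|<\delta\}]\le C\delta$. By (11), the expected fraction of users with $|u_k|\ge\delta$ tends to zero, and these users satisfy $X_kw_k'\le1$. As $\delta$ is arbitrary,
$$\mathbb E\langle X_k\,\partial w_k/\partial T_k\rangle\to0.\tag{19}$$

*Step 4: Integration by parts.* The function $e^{2\pi ijX_k}\overline\Phi$ is absolutely continuous in $T_k$ and has modulus at most one. The total variation bound from Step 1 therefore gives
$$\Big|\mathbb E\big[e^{2\pi ijX_k}\big(2\pi ijX_k'\,\overline\Phi+\overline{\Phi'}\big)\big]\Big|\le C/\sigma.$$
Inserting (18) and averaging over $k$, we get
$$\mathbb E|\Phi|^2\le C\Big(\frac1\sigma+\frac1K+\mathbb E\langle d_k\rangle+\mathbb E\langle X_k\,\partial w_k/\partial T_k\rangle\Big)+o(1).$$
This tends to zero by (19), Prop. 4 and $\langle d_k\rangle\le2$. ■

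## IV. Performance without Subcarrier Sharing

### A. Rounding the Loads

Define
$$Q=\max_{|t|\le1/2}\big\{\langle\|X_k+t\|^2\rangle-t^2\big\}\in[0,1/4].$$
By Prop. 5, $Q=\Psi(m,\sigma)+o_P(1)$. The next proposition identifies $Q$ as the least mean square error of rounding the loads while preserving their sum. Let $H(u)=u^2$ for $|u|\le1$ and $H(u)=2|u|-1$ otherwise.

**Proposition 6.** *Every integer vector $Y$ with sum $N$ satisfies $\langle H(Y_k-X_k)\rangle\ge Q$. Equality holds for the vector $Y^*$ with sum $N$ obtained by rounding up the loads with the largest fractional parts and rounding down the others.*

*Proof:* Let $|t|\le1/2$. The convex function $H(u)-2tu$ equals $(u-t)^2-t^2$ for $|u-t|\le1/2$ and is at least $1/4-t^2$ elsewhere. At $u=Y_k-X_k$, it is therefore at least $\|X_k+t\|^2-t^2$, with equality if $Y_k$ is a nearest integer to $X_k+t$. Averaging removes the linear term. For $Y^*$, choose $t$ such that $1/2-t$ separates the fractional parts rounded up from those rounded down. ■

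Consider a binary assignment $y$ with loads $Y_k$, followed by waterfilling. Let $\Lambda(y)$ be the amount by which its sum rate falls short of the dual value, so that $\Gamma=\min_y\Lambda(y)$. By duality for a single user, the rate of user $k$ is $\inf_{\lambda>0}\varphi_k(\lambda)$, where
$$\varphi_k(\lambda)=\lambda\gamma m/w_k+\sum_ny_{k,n}\chi(w_kh_{k,n}/\lambda).$$
With the reduced costs $a_{k,n}=\chi(z_n)-\chi(w_kh_{k,n})\ge0$, this gives the identity
$$\Lambda(y)=\sum_{k,n}y_{k,n}a_{k,n}+\sum_k\big(\varphi_k(1)-\inf\varphi_k\big).\tag{20}$$
Let $\beta_{k,n}=(1-1/(w_kh_{k,n}))^+$, which equals $\beta_n$ on used pairs. Differentiation and (3) yield
$$-\varphi_k'(1)=\Delta_k:=\sum_n(y_{k,n}\beta_{k,n}-x_{k,n}\beta_n),\qquad\varphi_k''(\lambda)\le Y_k/\lambda^2.\tag{21}$$
The inequality holds almost everywhere. It is an equality as long as $\lambda<w_kh_{k,n}$ for all subcarriers assigned to $k$. We write $D_k=Y_k-X_k$.

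### B. A Lower Bound for All Assignments

An arbitrary assignment could exchange many subcarriers and use the differences between their powers to imitate a fractional load. We show that the reduced costs make this unprofitable.

**Proposition 7.** *It holds that $\Gamma\ge\frac{\beta^2K}{2m}(Q-o_P(1))$.*

*Proof:* Fix any assignment $y$. Let $t_k=\beta\max\{-1,\min\{1,D_k\}\}$ and evaluate $\varphi_k$ at $1+t_k/m$. By (21),
$$m\big(\varphi_k(1)-\inf\varphi_k\big)\ge t_k\Delta_k-(1+o(1))\frac{Y_kt_k^2}{2m}.$$
We have $\beta t_kD_k-t_k^2/2=\beta^2H(D_k)/2$, $Y_k\le(1+o(1))m+|D_k|$ and $|D_k|\le H(D_k)+1$. The right side is therefore at least
$$(1-o(1))\frac{\beta^2}2H(D_k)-o(1)-|\Delta_k-\beta D_k|.\tag{22}$$

Next, write
$$\Delta_k-\beta D_k=\sum_n\big(y_{k,n}(\beta_{k,n}-\beta)-x_{k,n}(\beta_n-\beta)\big).$$
Suppose that $y$ gives subcarrier $n$ to user $l$. If $n\in O_l$, it contributes nothing to $\sum_k|\Delta_k-\beta D_k|$. Otherwise, it contributes at most $2|\beta_n-\beta|+(\beta_n-\beta_{l,n})$.

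In terms of $b=(1-1/z)^+$, the function $\chi$ equals $-\ln(1-b)-b$, which is convex and vanishes at zero. Comparing chord slopes and using $\beta_n\ge c$ gives $\beta_n-\beta_{l,n}\le Ca_{l,n}$. Summing (22) and applying (20) and Prop. 6, we obtain
$$m\Lambda(y)\ge\frac{\beta^2}2KQ-o(K)-2K\langle d_k\rangle-W,$$
where
$$W=\sum_k\sum_{n\in O_k}\sum_{l\ne k}\big(2|\beta_n-\beta|-(m-C)a_{l,n}\big)^+.$$
This bound does not depend on $y$. By Prop. 4, it remains to show $W=o_P(K)$.

We have $1+\gamma-o(1)\le z_n\le C$, and $\chi'\ge c$ on $[1+\gamma/2,C]$. A term of $W$ can thus be positive only if
$$\tau_{l,n}-g_{l,n}\le CL|\beta_n-\beta|/m.$$
This window has length $o(1)$. By Prop. 1 and (9), the conditional density of $g_{l,n}$ in it is at most $C\omega_n/K$. Using Prop. 4 again, w.h.p.
$$\mathbb E[W\mid\mathcal F]\le\frac{CL}m\sum_n\omega_n(\beta_n-\beta)^2\le\frac C{mL}\sum_n\omega_n(1+|\xi_n|)^2=O_P(K/L).$$
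The conditional Markov inequality completes the proof. ■

### C. A Rounding That Attains the Bound

The roundings in [1] give each shared subcarrier to one of the users sharing it. We start in the same way and then also move some subcarriers that were not shared.

1) **Flow.** For each user, order its used subcarriers by decreasing $\beta_n$. Choose a binary assignment $y$ on the used pairs such that, along each of these orders, every partial sum of $y$ lies between the floor and the ceiling of the corresponding partial sum of $x$.
2) **Matching.** Let $A^\pm=\{k:Y_k=Y_k^*\pm1\}$. Join $k\in A^+$ to $l\in A^-$ if some $n\in I_k$ has $\tau_{l,n}-g_{l,n}\le\sqrt L/m$. Choose a maximal matching, and transfer one such subcarrier along each of its edges.
3) **Waterfilling.** Each user optimizes its powers on the resulting set of subcarriers.

The first step is possible as in [13]. Its constraints describe a network flow with integer bounds, with one path of partial sums per user, and $x$ is a feasible flow.

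**Proposition 8.** *The resulting assignment satisfies $\Lambda(y)\le\frac{\beta^2K}{2m}(Q+o_P(1))$.*

*Proof:* After the first step, no reduced cost has been incurred, and each $Y_k$ is the floor or the ceiling of $X_k$. Hence $|A^+|=|A^-|$. Summation by parts along the chosen order gives $|\Delta_k|\le1$. Moreover, $|\Delta_k-\beta D_k|\le d_k$.

Given $\mathcal F$, the events $\{\tau_{l,n}-g_{l,n}\le\sqrt L/m\}$ for $n\in I_k$ and $l\ne k$ are independent. Each has probability at least $c\sqrt L/(mK)$. Let $\delta=L^{-1/8}$ and fix two disjoint sets of at least $\delta K$ users. Since $|I_k|\ge cm$, the probability that no transfer is available from the first set to the second is at most
$$\exp(-c\delta^2K\sqrt L)=\exp(-cKL^{1/4}).$$
There are at most $4^K$ pairs of sets. W.h.p., a maximal matching therefore leaves fewer than $\delta K$ users unmatched on each side.

After the second step, $Y_k=Y_k^*$ for all but $2\delta K$ users, and $|D_k|\le1$ for all users. Thus $\langle D_k^2\rangle=Q+o(1)$ by Prop. 6. Each transfer has reduced cost at most $C/(m\sqrt L)$, so the first sum in (20) is $o(K/m)$.

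A transferred subcarrier satisfies $\beta_n=\beta+o(1)$ and $\beta_{l,n}=\beta+o(1)$, and each user takes part in at most one transfer. Hence $|\Delta_k|\le2$ and $|\Delta_k-\beta D_k|\le d_k+o(1)$. By Prop. 4,
$$\langle\Delta_k^2\rangle=\beta^2Q+o_P(1).$$
All assigned pairs have $w_kh_{k,n}\ge1+\gamma-o(1)$, and $Y_k\ge cm$. The equality case of (21) then shows that $\varphi_k$ is minimized at $\lambda=(1-\Delta_k/Y_k)^{-1}$, with
$$\varphi_k(1)-\inf\varphi_k=-Y_k\ln(1-\Delta_k/Y_k)-\Delta_k=(1+o(1))\frac{\Delta_k^2}{2Y_k}.$$
Finally, $cm\le Y_k\le(1+o(1))m$ and $\langle Y_k\rangle=m$ imply $\langle|m/Y_k-1|\rangle=o(1)$. Summation in (20) proves the claim. ■

### D. The Duality Gap

We can now state the main result.

**Proposition 9.** *Consider (SRMPI) with i.i.d. Rayleigh fading and the equal budgets of Section II, with $\gamma>0$ fixed. Under (1), and with $\beta$, $\sigma$ and $\Psi$ as in (2),*
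$$\Gamma=\frac{\beta^2K^2}{2N}\big(\Psi(N/K,\sigma)+o_P(1)\big).$$
*The rounding of Section IV-C achieves the optimal value of (SRMPI) up to $o_P(K^2/N)$.*

*Proof:* Let $y$ be the rounded assignment. Since $\Gamma\le\Lambda(y)$, Props. 7 and 8 show that both quantities equal $\frac{\beta^2K}{2m}(Q+o_P(1))$. By Prop. 5, $Q$ may be replaced by $\Psi(m,\sigma)$. ■

**Corollary 1.** *Under the assumptions of Prop. 9, let $a$ be the fractional part of $N/K$.*

1) *If $N/(K\ln^2K)\to0$, then $\Gamma=\frac{\beta^2K^2}{2N}\big(a(1-a)+o_P(1)\big)$.*
2) *If $N/(K\ln^2K)\to\infty$, then $\Gamma=(1+o_P(1))\frac{\beta^2K^2}{24N}$.*
3) *The ratio of $\Gamma$ to the dual value is*
$$\Big(\frac{\beta^2\,\Psi(N/K,\sigma)}{2\ln(1+\gamma)}+o_P(1)\Big)\frac{K^2}{N^2}.$$

*Proof:* The function $\Psi$ is Lipschitz in $\sigma$, uniformly in $m$. For $\sigma=0$, the maximum in (2) is attained at $t=1/2-a$ and equals $a(1-a)$. For $\sigma\to\infty$, (16) gives $\Psi\to1/12$. Finally, the dual value is $\sum_n\ln z_n$, which equals $N(\ln(1+\gamma)+o_P(1))$ by Prop. 2 and (9). ■

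The transition is particularly explicit when $2N/K$ is an integer. The expression maximized in (2) is then even in $t$. It is also concave, because $\|u+t\|^2-t^2$ is a minimum of affine functions of $t$. The maximum is thus attained at zero, and (16) gives
$$\Psi(0,\sigma)=\frac1{12}+\sum_{j\ge1}\frac{(-1)^je^{-2\pi^2j^2\sigma^2}}{\pi^2j^2},\qquad\Psi(\tfrac12,\sigma)=\frac1{12}+\sum_{j\ge1}\frac{e^{-2\pi^2j^2\sigma^2}}{\pi^2j^2}.$$
These two curves start at $0$ and $1/4$ and merge at $1/12$.

Below the transition, more subcarriers can therefore mean a larger gap. If $K$ divides $N$, adding $\lfloor K/2\rfloor$ subcarriers at the same $\gamma$ raises the gap from $o_P(K^2/N)$ to about $\beta^2K^2/(8N)$. Above the transition, the absolute gap tends to zero in probability exactly when $N/K^2\to\infty$. Throughout (1), the gap is smaller than the worst-case guarantee of [1] by a factor of order at least $N/K$.

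## V. Conclusion

For a symmetric uplink with i.i.d. Rayleigh fading, in the range (1), the duality gap is asymptotically the mean square error of rounding the users' loads, multiplied by $\beta^2K^2/(2N)$. The loads concentrate at $N/K$ when $N\ll K\ln^2K$ and become uniformly distributed modulo one when $N\gg K\ln^2K$. This yields one formula for the gap across both regimes and the transition between them. The formula is attained by rounding the shared subcarriers and then transferring nearly tied subcarriers along a matching.

Several error terms in the proofs decay only as powers of $1/\ln K$, so no numerical accuracy is claimed for small systems. When $\Psi$ tends to zero, the result gives $\Gamma=o_P(K^2/N)$ without identifying the next order. The range $N=O(K\ln K)$, unequal users, correlated subcarriers and sum power minimization are not covered by the analysis.

## References

[1] S. Görtzen and A. Schmeink, "Non-asymptotic bounds on the performance of dual methods for resource allocation problems," *IEEE Trans. Wireless Commun.*, 2014, doi:10.1109/TWC.051414.131480.

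[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

[3] J. P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

[4] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," arXiv:1410.4158.

[5] Z.-Q. Luo and S. Zhang, "Duality gap estimation and polynomial time approximation for optimal spectrum management," *IEEE Trans. Signal Process.*, vol. 57, no. 7, 2009.

[6] Y. Bi and A. Tang, "Refined Shapley-Folkman lemma and its application in duality gap estimation," arXiv:1610.05416.

[7] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley-Folkman perspective," arXiv:2601.19003.

[8] H. Li and H. Liu, "An analysis of uplink OFDMA optimality," *IEEE Trans. Wireless Commun.*, vol. 6, no. 8, 2007.

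[9] M. E. Dyer and A. M. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Math. Oper. Res.*, vol. 14, no. 1, 1989.

[10] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," *Math. Program.*, vol. 197, 2023.

[11] I. Bistritz and A. Leshem, "Asymptotically optimal resource block allocation with limited feedback," arXiv:1710.07617.

[12] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, "On linear programs with random costs," *Math. Program.*, vol. 35, 1986.

[13] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, pp. 461–474, 1993.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.
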